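# A Diffusion Algorithm for d-Dimensional Arrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized $(\log n)^{\frac12+\frac1{4d}}(\log\log n)^{O(1)}$-approximation algorithm for $d$-dimensional arrangement, for every constant $d\ge 2$. This is the problem of mapping the vertices of a weighted graph to distinct points of the unbounded lattice $\mathbb Z^d$ so that the total weighted edge length is minimum. In the plane our exponent is $5/8$. The best previous guarantee is $O(\log n)$, due to Rotter and Vygen, who also showed that the proof of an earlier $O(\sqrt{\log n})$ bound does not apply to this problem. Our algorithm rounds a semidefinite relaxation by letting the vertices diffuse in $\mathbb R^d$, one scale at a time. A discrepancy argument correlates their movements so that they do not crowd together, and a local contraction step pays for the places where this argument is too weak.

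## 1 Introduction

Placing the components of a circuit on a chip with little wiring is a basic layout task. Its simplest model is the following generalization of MINIMUM LINEAR ARRANGEMENT.

**Definition 1.1.** ($d$-DIMENSIONAL ARRANGEMENT) *Given a graph $G=(V,E)$ on $n$ vertices with edge weights $w_e\ge0$, find an injective map $f:V\to\mathbb Z^d$ that minimizes*
$$\mathit{cost}=\sum_{uv\in E}w_{uv}\,\|f(u)-f(v)\|_1 .$$

Hansen [13] gave an $O(\log^2 n)$-approximation for this problem, and Even, Naor, Rao and Schieber [9] introduced its spreading metric relaxation. Charikar, Makarychev and Makarychev [7] gave an $O(\sqrt{\log n})$-approximation for linear arrangement with cost $\sum_{uv}|\phi(u)-\phi(v)|^{1/d}$. From it they deduced the same ratio for $d$-DIMENSIONAL ARRANGEMENT.

Rotter and Vygen [17] later showed that the optima of these two problems can differ by a factor of $\Theta(\log n)$. So the theorem of [7] on linear arrangements stands, but the deduction does not. Rotter and Vygen obtained an $O(\log n)$-approximation using the tree embeddings of [10], and to our knowledge this is the best published bound for $d\ge2$ (see also [12]).

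More is known for $d=1$. Charikar, Hajiaghayi, Karloff and Rao [6] and Feige and Lee [11] reached $O(\sqrt{\log n}\log\log n)$, and Janfaza and Qaempanah [14] recently reached $O(\sqrt{\log n})$.

**Our results.**

For every constant $d\ge2$, we give a randomized polynomial time algorithm with approximation guarantee
$$(\log n)^{\frac12+\frac1{4d}}(\log\log n)^{O(1)}.$$
This does not recover the exponent $1/2$ announced in [7], but it closes all but a $\frac1{2d}$ fraction of the gap between the exponents $1$ and $1/2$.

By [17], we cannot compare our solution with the best linear order. We therefore work in $\mathbb R^d$ directly:

1. Solve a relaxation to get a metric on $V$, and put all vertices at the origin;
2. For $R$ decreasing through the powers of two, move the vertices by correlated Brownian motions of size $R$;
3. Whenever many vertices that are close in the metric also have close positions, contract their positions to a point, and let them move more independently afterwards;
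4. Round the positions to distinct lattice points.

Here is the idea behind the exponent. At scale $R$, we let vertices within metric distance $R/A$ move roughly as one group, where $A$ is a parameter. Increments at different scales add in squares, so edges are stretched by about $A\sqrt{\log n}$.

Suppose that no cube of side $R$ holds more than a $\theta$ fraction of a full group. Then the correlations can be chosen so that the density of vertices gains variance only about $\theta A^{-2d}$ per scale. We can afford $1/\log n$. Hence $A=(\log n)^{1/(4d)}$ suffices wherever $\theta\le 1/\sqrt{\log n}$.

Where $\theta$ is larger, we use groups of radius $R/A^2$, which stretches edges more. Our main observation is that in just this situation the contraction in step 3 lowers a potential function by enough to pay for the extra stretch.

We build on several earlier ideas. The relaxation combines the spreading constraints of [9] with negative type metrics, as in [6, 11]. The groups come from the refinement by Chang, Naor and Ren [5] of the theorem of Arora, Rao and Vazirani [2]. Random walks steered by a covariance matrix come from algorithmic discrepancy theory [3, 4], and were used for SDP rounding in [1]. Lemma 3.1 is a variant of Nikolov's vector Komlós theorem [16] (see also [8]) that also preserves distances.

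In Section 2 we introduce *loose layouts* and reduce $d$-DIMENSIONAL ARRANGEMENT to finding one. In Section 3 we present and analyze the diffusion algorithm, which finds a cheap loose layout. Section 4 combines the two results.

## 2 Loose Layouts

We fix $d\ge2$. We assume that $n$ is sufficiently large, since small instances can be solved by enumeration, and that some edge has positive weight. Let
$$L=\lceil\log_2 n\rceil,\qquad \lambda=\lceil\log_2L\rceil,$$
and let $A$ be the power of two with $L^{1/(4d)}\le A<2L^{1/(4d)}$.

The letters $c,C$ denote positive constants that depend only on $d$. We write $x\lesssim y$ if $x\le\lambda^Cy$. Note that $e^{-c\lambda^2}$ is smaller than any fixed power of $1/L$. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. As usual, we ignore numerical precision in solving semidefinite programs and in sampling Gaussians.

A metric $\ell$ has *negative type* if $\sqrt\ell$ embeds isometrically in Hilbert space. We minimize $\sum_e w_e\ell(e)$ over negative type metrics on $V$ such that
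$$1\le\ell(x,y)\le dn\quad(x\ne y),\qquad \sum_{y\in S}\ell(x,y)\ge c\,|S|^{1+1/d}\quad(x\notin S).$$
This is a semidefinite program, and the last constraints can be separated by sorting.

Deleting empty hyperplanes moves an optimal arrangement into $\{1,\dots,n\}^d$. Its $\ell_1$ metric is then feasible, provided $c$ is small enough. So the optimal value $Z$ is at most $OPT$. Fix an optimal $\ell$. Its closed balls satisfy
$$|B(x,r)|\le C\max(1,r)^d.\tag{2.1}$$

A *hierarchical decomposition* $P$ is a family of nested partitions $P_\Delta$ of $V$, indexed by the powers of two. The clusters of $P_\Delta$ have diameter at most $\Delta$, and $P_\Delta=\{V\}$ for $\Delta\ge dn$. For $\Delta<1$ the clusters are single vertices. We write $P_\Delta(x)$ for the cluster containing $x$, and $\ell_P(x,y)$ for the least $\Delta$ with $P_\Delta(x)=P_\Delta(y)$.

Using [10], we find a decomposition $T$ with $\sum_ew_e\ell_T(e)=O(LZ)$. Define vertex weights
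$$\nu_0(x)=\sum_{e\ni x}w_e\Big(\ell(e)+\frac{\ell_T(e)}L\Big),\qquad \nu(x)=\nu_0(x)+\frac1L\sum_{1\le\Delta<2dn}\frac{\nu_0(T_\Delta(x))}{|T_\Delta(x)|}.$$
Then $\nu(V)=O(Z)$, and
$$\nu(x)\ge\frac{\nu_0(Q)}{L|Q|}\quad\text{for every cluster $Q\ni x$ of $T$}.\tag{2.2}$$
In particular, all values $\nu(x)$ are within a factor $O(nL)$ of each other. The sets $V_k=\{x:2^k\le\nu(x)<2^{k+1}\}$ are called *classes*.

**Definition 2.1.** (LOOSE LAYOUT) *A loose layout with load $\beta\ge1$ is a map $F:V\to\mathbb R^d$ together with a set $W\subset V$ of lost vertices, such that*

1. *$|F(x)-F(y)|\le L^4\ell(x,y)$ for all $x,y$;*
2. *$\nu(W)\le L^{-7}\nu(V)$;*
3. *for every $k$, at most $\beta A^{2d}$ vertices of $V_k\setminus W$ are mapped to any one dyadic cube of side $A^2$.*

*Its cost is $\sum_{uv\in E}w_{uv}|F(u)-F(v)|$.*

Different classes may overlap freely in a loose layout, and lost vertices may pile up anywhere. We now show that this does little harm.

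**Theorem 2.1.** *There is a randomized polynomial time algorithm that turns a loose layout of load $\beta$ and cost $M$ into an arrangement of expected cost $O\big((\lambda\beta)^{1/d}(M+A^2Z)\big)$.*

*Proof.* Let $\beta'=C_1\lambda\beta$ for a large constant $C_1$, and let $L_4=2^{4\lambda}$. We first discard light clusters from crowded cubes, and then place all vertices.

*Discarding.* Let $R$ decrease through the powers of two, from about $dnL_4$ to $A^2$. At scale $R$, consider the clusters of $T_{R/L_4}$ that do not lie in an already discarded cluster. Each has at most $R^d$ vertices, and its image has diameter at most $R$. Fix a vertex $x$ in each, and say that the cluster *sits* in the dyadic cube of side $R$ containing $F(x)$.

If more than $\beta'R^d$ vertices sit in a cube, discard its clusters in increasing order of $\nu_0(Q)/|Q|$ until at most $\beta'R^d$ vertices remain. Before this step, at most $6^d\beta'R^d$ vertices sit in any cube, since their parent clusters sat in at most $3^d$ cubes of side $2R$.

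Consider a cube in which we discard something. Let $\omega$ be the largest discarded ratio and $U$ the set of remaining vertices. Then $|U|\ge\beta'R^d/2$, and by (2.2) every $x\in U$ has $\nu(x)\ge\omega/L$.

Only $O(\lambda)$ classes meet the range $[\omega/L,\omega L^6]$, and $F(U)$ lies in $3^d$ cubes of side $R$. So at most $\beta'R^d/4$ vertices of $U\setminus W$ have weight in this range. Hence at least $\beta'R^d/4$ vertices of $U$ are lost or have weight above $\omega L^6$. The $\nu_0$-weight discarded in this cube is therefore at most
$$6^d\beta'R^d\omega\le C\big(L^{-6}\nu(U)+L\,\nu(U\cap W)\big).$$
Summing over the cubes and the $O(L)$ scales, the total discarded $\nu_0$-weight is $O(L^{-5}Z)$.

*Placing.* Let $g$ be a power of two with $g^d=\Theta(\beta')$ and $g^d\ge 2\cdot18^d\beta'$. The *block* of a cube is the set of lattice points in its dilation by $g$. First put every vertex that was never discarded at its own point of the block of its last cube. Then go through the scales in increasing order, and put the clusters discarded in each cube at free points of its block.

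A vertex placed in a given block of side $gR$ by the end of scale $R$ sat, at scale $R$, in the corresponding cube or in a neighboring one. So at least half of the block stays free.

To place the clusters of a cube, list their vertices in depth first order of $T$. List the free points cyclically, in depth first order of the dyadic subdivision of the block. Assign consecutive points to the vertices, starting at a random position. This method, and the next estimate, follow Gupta and Sidiropoulos [12, Lemma 3.6].

Let $e$ be an edge inside a discarded cluster. By (2.1), its endpoints are $t=O(\ell_T(e)^d)$ apart in the list. The cyclic list passes between subblocks of side $s$ at most $(gR/s)^d$ times, so the endpoints fall in different subblocks with probability at most $2t/s^d$. As $d\ge2$, the expected length of $e$ is
$$O\Big(\sum_{s=1,2,4,\dots}s\min(1,t/s^d)\Big)=O(\ell_T(e)).$$
These edges cost $O(L\cdot L^{-5}Z)$ in total.

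Any other edge $uv$ has length $O\big(g(|F(u)-F(v)|+R(u)+R(v))\big)$. Here $R(u)$ is the scale at which $u$ was discarded, or $A^2$ if it never was. If $u$ was discarded, then $v$ is outside its cluster, so $R(u)\le L_4\ell_T(uv)$. Such terms contribute $O(g\cdot L^5\cdot L^{-5}Z)$ in total. The remaining terms contribute $O(g(M+A^2Z))$, because $\sum_ew_e\le Z$. ∎

## 3 Algorithm for Loose Layouts

In this section, we show how to find a loose layout of load $\lesssim1$ and cost $\lesssim A\sqrt L\,Z$.

### 3.1 Zero Sets and Covariances

We use the following case of [5, Theorem 1].

**Theorem 3.1.** (CHANG, NAOR, AND REN [5]) *There are constants $c_0,c_1>0$ and $c_2>1$ with the following property. For every finite negative type metric $\ell$ and every $r>0$, there is a random nonempty set $S$ such that, whenever $\ell(x,y)\ge r$, with probability at least $c_0$ we have $x\in S$ and*
$$\ell(y,S)\ge t(y):=c_1r\Big(1+\log\frac{|B(y,c_2c_1r)|}{|B(y,c_1r)|}\Big)^{-1/2}.$$

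Let $k_0\ge\max(8/c_1,\,(c_2+1)c_1,\,2)$ be a constant power of two, and put
$$a(x,r)=1+\log\frac{|B(x,k_0r)|}{|B(x,r/k_0)|}.$$
The logarithms telescope, so the sum of $a(x,r)$ over $O(L)$ distinct powers of two $r$ is $O(L)$.

**Corollary 3.1.** *For every $r>0$, we can find in polynomial time vectors $H_r(x)$ of norm at most $1$ such that*

- *$\|H_r(x)-H_r(y)\|^2\ge c$ whenever $\ell(x,y)\ge r$;*
- *$\|H_r(u)-H_r(v)\|^2\le C\,a(x,r)\,\ell(u,v)^2/r^2$ for all $x$, all $u\in B(x,r/k_0)$ and all $v$.*

*Proof.* The conditions form a semidefinite program, so it suffices to prove existence. Let $H_r(u)$ be the random variable
$$\max_{y:\ \ell(y,S)\ge t(y)}\big(1-2\ell(u,y)/t(y)\big)_+,$$
where an empty maximum is $0$. It vanishes on $S$, and it equals $1$ if $\ell(u,S)\ge t(u)$. This gives the first property.

The second property is trivial if $\ell(u,v)>c_1r/8$. Otherwise, every $y$ that contributes at $u$ or $v$ is within $3c_1r/4$ of $x$. For such $y$ we have $t(y)\ge c_1r/\sqrt{a(x,r)}$, and the term of $y$ is $2/t(y)$-Lipschitz. ∎

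The next lemma corrects a correlation matrix so that the vectors $g_x$ nearly cancel, without moving any two vertices much further apart.

**Lemma 3.1.** *Let $K$ be a positive semidefinite matrix on $V$ with unit diagonal and nonnegative entries. Let $g_x$ be vectors in a Hilbert space with $\langle g_x,g_y\rangle\ge0$, and let $Y=\max_x\|\sum_yK(x,y)g_y\|^2$. From $K$ and the inner products, we can compute in polynomial time a positive semidefinite matrix $X$ with unit diagonal such that*

(a) *$1-X(x,y)\le\frac43(1-K(x,y))$ for all $x,y$;*

(b) *$\sum_{x,y}X(x,y)\langle g_x,f\rangle\langle g_y,f\rangle\le7Y\|f\|^2$ for all $f$;*

(c) *$\xi^{\top}X\xi\le\frac43\sum_{x,y}K(x,y)|\xi_x||\xi_y|$ for all $\xi\in\mathbb R^V$.*

*Proof.* Write $K(x,y)=\langle\varphi_x,\varphi_y\rangle$. We define numbers $\alpha_i(x)\in[0,2^{-i}]$ for $i=0,\dots,L$, starting with $\alpha_0=1$. Let
$$M_i\xi=\sum_y\alpha_i(y)\langle\varphi_y,\xi\rangle g_y.$$
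By nonnegativity, $\|M_i\varphi_x\|^2\le4^{-i}Y$.

For $i<L$, let $\Pi_i$ project onto the eigenvectors of $M_i^*M_i$ with eigenvalue at most $4^{1-i}Y$. Then $\|(I-\Pi_i)\varphi_x\|\le1/2$, and we set $\alpha_{i+1}(x)=\alpha_i(x)\|(I-\Pi_i)\varphi_x\|$. Let $\Pi_L=I$. Take $X$ to be the Gram matrix of the vectors $\bigoplus_i\alpha_i(x)\Pi_i\varphi_x$. Their squared norms telescope to $1$.

The left side of (b) equals $\sum_i\|\Pi_iM_i^*f\|^2$. The terms with $i<L$ add up to at most $\frac{16}3Y\|f\|^2$. Since $\|g_y\|^2\le Y$, the last term is at most $4^{-L}n^2Y\|f\|^2\le Y\|f\|^2$. For (c), drop the projections and use $\alpha_i\le2^{-i}$.

For (a), let $z_i=\alpha_i(x)\varphi_x-\alpha_i(y)\varphi_y$. Then
$$\|z_{i+1}\|^2=(\alpha_{i+1}(x)-\alpha_{i+1}(y))^2+\alpha_{i+1}(x)\alpha_{i+1}(y)\|z_0\|^2\le\|(I-\Pi_i)z_i\|^2+4^{-i-1}\|z_0\|^2.$$
Thus $\|\Pi_iz_i\|^2\le\|z_i\|^2-\|z_{i+1}\|^2+4^{-i-1}\|z_0\|^2$ for $i<L$. Summing gives $\sum_{i\le L}\|\Pi_iz_i\|^2\le\frac43\|z_0\|^2$. ∎

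### 3.2 Regular Vertices

Let $b=3\lambda$ and $m=12\lambda$. With each *level* $j$ we associate the scales
$$R_j=2^j,\quad r_j=R_j/A,\quad s_j=R_j/A^2,\quad \delta_j=2^{-b}r_j,\quad \Delta_j=\Delta^*r_j.$$
Here $\Delta^*=\Theta(\lambda)$ is a power of two, with a sufficiently large constant factor. The levels range from $j_0$, where $s_{j_0}=1$, to the first $J$ with $s_J>2dn$. There are $O(L)$ of them.

By Mendel and Naor [15, Lemma 3.1], for every $\Delta$ we can sample a partition into clusters of diameter at most $\Delta$ with the following property. For $t\le\Delta/8$, it cuts $B(x,t)$ with probability at most
$$\frac{16t}\Delta\ln\frac{|B(x,\Delta)|}{|B(x,\Delta/8)|}.$$
Sampling independently for all powers of two $\Delta<dn$ and taking common refinements gives a random hierarchical decomposition. We draw $m$ independent copies $P^1,\dots,P^m$.

**Definition 3.1.** *A vertex $x$ is sparse at level $j$ if $B(x,r_j)$ contains fewer than $r_j^d/L$ vertices of its class. Otherwise, let $h$ be the first index with $B(x,4r_j)\subset P^h_{\Delta_j}(x)$. The vertex is $h$-regular if this index exists and*
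$$\frac{\nu(P^h_{\delta_j}(x))}{|P^h_{\delta_j}(x)|}\ge\frac12\cdot\frac{\nu(P^h_{\Delta_j}(x))}{|P^h_{\Delta_j}(x)|}.$$
*A vertex that is neither sparse nor regular is irregular.*

**Lemma 3.2.** *For a suitable constant $C$, the set $W_0$ of vertices that are irregular at more than $C\lambda^4$ levels satisfies $\mathbb E\,\nu(W_0)=O(L^{-10})\,\nu(V)$.*

*Proof.* We exclude three sets of vertices, each of expected weight $O(L^{-10})\nu(V)$.

First, suppose that $x$ is not sparse at level $j$. By (2.1), the probability that $P^h_{\Delta_j}$ cuts $B(x,4r_j)$ is at most
$$\sum_{\Delta\ge\Delta_j}\frac{64r_j}\Delta\ln\big(CL(\Delta/r_j)^d\big)\le\frac12.$$
So the index $h$ fails to exist with probability at most $L^{-12}$. Exclude $x$ if this happens at some level.

Second, exclude $x$ if $\nu(x)\le L^{-12}\nu(Q)/|Q|$ for some cluster $Q\ni x$ of some $P^h$. Each of the $O(mL)$ distinct partitions excludes weight at most $L^{-12}\nu(V)$.

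Third, fix $h$ and pick $x$ with probability proportional to $\nu(x)$. As $\Delta$ decreases,
$$\xi_\Delta=\frac{|P^h_\Delta(x)|}{\nu(P^h_\Delta(x))}$$
is a positive martingale. Its range meets $O(L)$ of the intervals $[2^{i/2},2^{(i+1)/2}]$. By Dubins' inequality, a positive martingale crosses such an interval upwards $k$ times with probability at most $2^{-k/2}$. Exclude $x$ if, for some $h$, some interval is crossed upwards $24\lambda$ times.

Now let $x$ be a remaining vertex that is irregular at level $j$, with index $h$. Since $x$ is not sparse and $|P^h_{\Delta_j}(x)|\lesssim r_j^d$, we have
$$L^{-2}\nu(x)\le1/\xi_{\Delta_j}\le L^{12}\nu(x).$$
Also $\xi_{\delta_j}>2\xi_{\Delta_j}$. So between $\Delta_j$ and $\delta_j$ the martingale crosses one of $O(\lambda)$ fixed intervals. Each scale lies between $\Delta_j$ and $\delta_j$ for only $O(\lambda)$ levels $j$. Hence there are at most $m\cdot O(\lambda)\cdot O(\lambda)\cdot24\lambda$ irregular levels. ∎

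### 3.3 Algorithm

**Theorem 3.2.** *There is a randomized polynomial time algorithm that, with probability at least $1/2$, finds a loose layout of load $\lesssim1$ and cost $\lesssim A\sqrt L\,Z$.*

The algorithm is presented in Figure 1. It processes each level twice: it first *flattens* the level, and $b$ rounds later it *diffuses* it. We now define the quantities it uses.

**Flags.** Let
$$\theta_j(x)=L^{-1/2}+a(x,s_j)L^{-3/4}.$$
The *cell* of an $h$-regular vertex $x$ at level $j$ is the set of $h$-regular $y\in B(x,r_j)$ with $|F(y)-F(x)|\le R_j$. The call $\mathit{Flatten}(j,h)$ *flags* $x$ if its cell has at least $\theta_j(x)r_j^d$ vertices. By (2.1), a flagged vertex has $\theta_j(x)\le C$. Let
$$\chi_{j,h}(y)=\max_x\big(1-k_0\ell(x,y)/s_j\big)_+,$$
where $x$ ranges over the vertices flagged in this call. The function is zero if there are none.

**Correlations.** Define
$$v_j(x,y)=R_j^2\Big(\|H_{r_j/2}(x)-H_{r_j/2}(y)\|^2+\sum_{h}\|\chi_{j,h}(x)H_{s_j}(x)-\chi_{j,h}(y)H_{s_j}(y)\|^2\Big),$$
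$$u_j=\sum_{i=j}^J(1-1/b)^{i-j}v_i,\qquad K_j(x,y)=\exp\big(-\lambda^2u_j(x,y)/R_j^2\big).$$
Since $u_j$ is a squared Hilbert distance, $K_j$ is positive semidefinite. It is determined once level $j$ has been flattened.

**Masses.** Let $\kappa_j(x)=a(x,s_j)/L$, plus $1$ if $x$ is irregular at level $j$. The diffusion of level $j$ runs for times $\tau\in[0,1]$. At time $\tau$, put
$$\sigma^2=R_j^2(1-3\tau/4),\qquad \mu_x=1+(1-\tau)\kappa_j(x)+\sum_{j_0\le i<j}\kappa_i(x).$$
Both quantities are continuous from one level to the next. For $x\notin W_0$ we have $1\le\mu_x\lesssim1$. Let $\gamma_\sigma$ be the density of the Gaussian distribution on $\mathbb R^d$ with covariance $\sigma^2I$.

A vertex $x$ is *controlled* at level $j$ if it is regular and is either flagged or has $a(x,s_j)\le L^{1/4}$. We take one copy of $L_2(\mathbb R^d)$ for each class. If $x\in V_k$ is controlled and not lost, let
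$$g_x=\mu_x\,\gamma_{\sigma/\sqrt2}(\cdot-F(x))$$
in the $k$-th copy. Otherwise let $g_x=0$. The inner products of these vectors are nonnegative and have a closed form.

**Strays.** Let $N(x)$ be the total displacement of $x$ caused by diffusion. Two vertices are *partners* at level $j$ if $\ell(x,y)<r_j/2$ and $u_j(x,y)\le R_j^2$. They have *strayed* if $N(x)-N(y)$ is more than $\lambda^3R_j$ away from its value at the start of round $j+b$.

---

**Figure 1: Algorithm for Loose Layouts**

1. **Set** $F:=0$ and $W:=W_0$.
2. **For** rounds $t=J+b,\ J+b-1,\ \dots,\ j_0$ **do**
   - a. **If** $t-b\ge j_0$, call $\mathit{Flatten}(t-b,h)$ for $h=1,\dots,m$.
   - b. **If** $t\le J$, call $\mathit{Diffuse}(t)$.
3. Add to $W$ all vertices of $V_k\setminus W$ in any cube where condition 3 of Definition 2.1 fails for $k$. (The load $\beta$ is chosen in Section 3.5.)

**Subroutine** $\mathit{Flatten}(j,h)$

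1. Flag vertices as described above.
2. **For each** cluster $P$ of $P^h_{\Delta_j}$ containing a vertex flagged in this call **do**
   - a. Let $x_P$ be such a vertex with the largest $\theta_j$, and put $\theta_P=\theta_j(x_P)$.
   - b. For all $y$, set $F(y):=F(y)-\zeta(y)\,\pi(F(y)-F(x_P))$. Here $\zeta(y)=\min\{1,(3-\ell(y,x_P)/r_j)_+\}$, and $\pi$ is the nearest point projection onto the ball of radius $3R_j$ around $0$.

**Subroutine** $\mathit{Diffuse}(j)$

Split $[0,1]$ into $L^4$ equal *steps*. **For each** step **do**

1. Add to $W$ every vertex with more than $r_j^d/L$ strayed partners.
2. Apply Lemma 3.1 to $K_j$ and the current vectors $g_x$, obtaining $X$.
3. For the duration of the step, move the $d$ coordinates of $F$ by independent Brownian motions in $\mathbb R^V$ with covariance $\frac34R_j^2X$ per unit time.

---

The covariance is constant within a step, so the algorithm only has to sample a Gaussian vector for each step. It runs in polynomial time. Lost vertices keep moving with the others. We record three basic facts.

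*Flattening.* The operation for $P$ moves only vertices of $B(x_P,3r_j)\subset P$, each by at most $3R_j$. Both $I$ and $I-\pi$ are $1$-Lipschitz, and so are their convex combinations. Since $\zeta$ is $1/r_j$-Lipschitz, the operation increases $|F(x)-F(y)|$ by at most $3A\ell(x,y)$. One call affects a given pair through at most two clusters.

*Diffusion.* By Lemma 3.1(a), each coordinate of $N(x)-N(y)$ accumulates variance at rate at most $2\lambda^2u_j(x,y)$ during $\mathit{Diffuse}(j)$.

*Size of $u_j$.* By Corollary 3.1, the first terms of the $v_j(x,y)$ add up to $O(A^2L\,\ell(x,y)^2)$ over all levels. The term of $\chi_{j,h}$ vanishes unless $x$ or $y$ is within $s_j/k_0$ of a vertex $x'$ flagged in that call. In that case, since $A^2\le4L^{1/4}$, it is at most
$$CA^4a(x',s_j)\,\ell(x,y)^2\le CA^2L\,\theta_j(x')\,\ell(x,y)^2.\tag{3.1}$$
Consequently $u_j(x,y)\lesssim A^2L\,\ell(x,y)^2$.

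We say that the process *fails* if either of the following happens:

- within one call of $\mathit{Diffuse}$, some $N(x)-N(y)$ moves by more than $AL^{3/2}\ell(x,y)$;
- within one step of level $j$, some vertex moves by more than $R_j/L$.

By the Gaussian tail bound for martingales, failure has probability at most $1/n$. In the analysis we stop the process when it fails. Summing over the levels, until then
$$|F(x)-F(y)|\le AL^3\ell(x,y)\quad\text{for all }x,y.\tag{3.2}$$
This gives condition 1 of Definition 2.1.

### 3.4 Edge Lengths

We *retire* an edge $e$ at the start of the first round $j+b$ with $\ell(e)>\delta_j$. Until then it is *active*. Every edge is eventually retired, because $\delta_{j_0}<1$.

Let $p=2\lambda$ and $D=\Lambda A\sqrt L$, where $\Lambda$ is a sufficiently large constant power of $\lambda$. The algorithm does not depend on $\Lambda$, and neither do the implicit constants in the proof of Lemma 3.3. For an edge $e=uv$, put
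$$z_e=\frac{F(u)-F(v)}{D\ell(e)},\qquad\psi(z)=(1+|z|^2)^{p/2}.$$

The *credit* of $e$ is
$$c_e=\frac{2\lambda^2}{(D\ell(e))^2}\Big((1-\tau)u_t(e)+\sum_{j_0\le i<t}u_i(e)\Big).$$
Here $t$ is the level being diffused, or the next one to be diffused, and functions $\chi_{j,h}$ that are not yet defined count as zero. At most $b$ levels below $t$ have been flattened, so (3.1) gives $c_e\lesssim\Lambda^{-2}$. Thus $\exp(p^2c_e)\le2$.

Define the *energy* of a vertex as
$$\mathcal E(x)=\nu(x)+\sum_{\text{active }e\ni x}w_e\,\ell(e)\,\psi(z_e)\exp(p^2c_e).$$
The Laplacian of $\psi$ is at most $2p^2\psi$. The credit decreases at least as fast as each coordinate of $z_e$ accumulates variance. So by Itô's formula, $\mathcal E(x)$ is a supermartingale during diffusion.

**Lemma 3.3.** *At the start of every round, $\mathbb E\,\mathcal E(V)\lesssim LZ$.*

*Proof.* Let $\eta=\lambda^{-2}$ and $\Gamma(y)=y^{1-\eta}$. By (3.2), all ratios $\mathcal E(Q)/\nu(Q)$ lie between $1$ and $2^{O(\lambda^2)}$. On this range $c\le\Gamma'\le1$ and $\Gamma(y)\ge cy$. Define
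$$\Phi=\sum_{h=1}^m\ \sum_{\delta_j<\Delta\le\Delta_j}\ \sum_{Q\in P^h_\Delta}\nu(Q)\,\Gamma\Big(\frac{\mathcal E(Q)}{\nu(Q)}\Big),$$
where, for each $h$, the index $j$ is one less than the last level flattened with $h$ (initially $j=J$).

The sum involves $O(\lambda^2)$ partitions. We have $\mathcal E(V)\le C\Phi$, and initially $\Phi\lesssim Z$. Retiring edges does not increase $\Phi$. Diffusion does not increase $\mathbb E\,\Phi$, because $\Gamma$ is concave and increasing. It remains to show that a call $\mathit{Flatten}(j,h)$ increases $\Phi$ by at most $3\nu(V)$.

Let $\mathcal E$ and $\mathcal E'$ be the energies before and after the call. Active edges have length at most $\delta_j$, and $B(x,4r_j)\subset P$ for each vertex $x\in P$ flagged in the call. So every affected active edge lies inside one of the processed clusters $P$.

For such an edge, $|z_e|$ grows by at most $3A/D\le3\theta_P/\Lambda$. By (3.1), its credit grows by $\lesssim\theta_P/\Lambda^2$. Hence
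$$\mathcal E'\le\mathcal E'':=(1+\varepsilon_P)\mathcal E\ \text{ on }P,\qquad\text{where }\varepsilon_P\lesssim\theta_P/\Lambda.$$
We account for the change of $\Phi$ due to $P$ in three stages.

1. Replacing $\mathcal E$ by $\mathcal E''$ increases $\Phi$ by at most $O(\lambda^2)\,\varepsilon_P\,\mathcal E(P)$.
2. Replacing $\mathcal E''$ by $\mathcal E'$ decreases $\Phi$ by at least $c(\mathcal E''(P)-\mathcal E'(P))$.
3. Lowering $j$ replaces the partition $P^h_{\Delta_j}$ by $P^h_{\delta_j}$. By concavity, this does not increase the contribution of any cluster. We now estimate the decrease for $P$.

Let $S\subset P$ be the union of the clusters of $P^h_{\delta_j}$ that meet the cell of $x_P$. The cell has at least $\theta_Pr_j^d$ vertices, all of them $h$-regular, and $|P|\lesssim r_j^d$. Therefore $\nu(S)\ge\alpha\,\nu(P)$ for some $\alpha\in(0,1]$ with $\theta_P\lesssim\alpha$.

Both endpoints of an active edge meeting $S$ are within distance $2\delta_j$ of the cell. They thus lie in $B(x_P,2r_j)$. By (3.2) and $2^b\ge L^3$, their positions are within $3R_j$ of $F(x_P)$. So both are moved to $F(x_P)$, and consequently $\mathcal E'\le3\nu$ on $S$.

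Write $y=\mathcal E'(P)/\nu(P)$ and $y_Q=\mathcal E'(Q)/\nu(Q)$. The decrease in stage 3 equals
$$\sum_{Q\in P^h_{\delta_j},\ Q\subset P}\nu(Q)\big[\Gamma(y)+\Gamma'(y)(y_Q-y)-\Gamma(y_Q)\big].$$
Every bracket is nonnegative. For $Q\subset S$, the bracket is at least $\Gamma(y)-y\Gamma'(y)-3=\eta\Gamma(y)-3$. So the decrease is at least $c\eta\alpha\,\mathcal E'(P)-3\nu(P)$.

Stages 2 and 3 together therefore decrease $\Phi$ by at least $c\eta\alpha\,\mathcal E(P)-3\nu(P)$. For $\Lambda$ large enough, the first term exceeds the increase in stage 1. Summing over $P$ completes the proof. ∎

**Corollary 3.2.** *The expected cost of the final map $F$ is $\lesssim A\sqrt L\,Z$.*

*Proof.* Let $z_e^*$ be the value of $z_e$ when $e$ is retired, or when the process fails if that is earlier. Summing Lemma 3.3 over the rounds gives
$$\mathbb E\sum_ew_e\ell(e)\psi(z_e^*)\lesssim L^2Z.$$
Since $p=2\lambda$, Hölder's inequality yields $\mathbb E\sum_ew_e\ell(e)|z^*_e|=O(Z)$. So the edges cost $O(DZ)$ in expectation at their retirement.

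If $e$ retires in round $t$, then $R_t<2^{2b}A\ell(e)$. Each of the next $2b$ rounds lengthens $e$ by $\lesssim A\sqrt L\,\ell(e)$ in expectation. After that $R_t<A\ell(e)$, so all later rounds together move its endpoints by $O(A\ell(e))$ in expectation. ∎

### 3.5 Density

We first show that few vertices stray, and then that the remaining vertices of each class do not crowd together.

Partners at level $j$ have $u_i\le4u_j\le4R_j^2$ for $j\le i\le j+b$. So from round $j+b$ through round $j$, each coordinate of $N(x)-N(y)$ accumulates variance $O(\lambda^3R_j^2)$. The partners stray with probability at most $Ce^{-c\lambda^3}$. A vertex has $O(r_j^d)$ partners. By Markov's inequality, it is lost during diffusion with probability at most $L^{-10}$.

In the next two lemmas we fix a moment of $\mathit{Diffuse}(j)$ before failure, and we drop the subscript $j$. The triangle inequality for $\sqrt u$ gives
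$$\big(K(x,y)K(x,y')\big)^{1/2}\le K(y,y')^{1/4}.\tag{3.3}$$

**Lemma 3.4.** *The following bounds hold.*

(a) *For all $x$, we have $\sum_{y:\,\ell(x,y)\ge r/2}K(x,y)^{1/4}\le e^{-c\lambda^2}r^d$. Hence $\sum_yK(x,y)^{1/4}=O(r^d)$.*

(b) *For all $x$, we have $\sum_{y\text{ flagged}}K(x,y)\lesssim s^d$.*

(c) *Let $S$ be a set of unflagged regular vertices with $\theta\le\bar\theta$, where $\bar\theta\ge L^{-1/2}$. For every $y\notin W$,*
$$\sum_{y'\in S:\ |F(y)-F(y')|\le2\lambda R}K(y,y')^{1/4}\lesssim\bar\theta\,r^d.$$

(d) *In every step, the number $Y$ of Lemma 3.1 satisfies $Y\lesssim R^d/L$.*

*Proof.* (a) Let $r_i/2\le\ell(x,y)<r_i$ with $i\ge j$. Then
$$u(x,y)\ge c(1-1/b)^{i-j}R_i^2\ge c\,2^{i-j}R^2.$$
Now sum over $i$ using (2.1).

(b) Among the vertices flagged in one call, let $y_0$ maximize $K(x,y_0)$. By (3.3), the others satisfy $K(x,y)\le K(y_0,y)^{1/4}$. The function $\chi$ of this call equals $1$ at both $y_0$ and $y$, so the last quantity is at most $e^{-c\lambda^2}$ when $\ell(y_0,y)\ge s$. By (a) and (2.1), the sum is $O(s^d+e^{-c\lambda^2}r^d)=O(s^d)$. There are $m$ calls.

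(c) The vertices that are not partners of $y$ contribute $O(e^{-c\lambda^2}r^d)$. Those that had strayed at the start of the step contribute at most $r^d/L$.

Consider the other vertices $y'$ that are $h$-regular, for a fixed $h$. Since the start of $\mathit{Flatten}(j,h)$, flattening has moved each vertex by $O(mR)$, and diffusion has changed $F(y)-F(y')$ by $O(\lambda^3R)$. So at that time all these vertices were within distance $\lesssim R$ of $F(y)$.

Cover that ball by $\lesssim1$ sets of diameter $R$. The vertices $y'$ in one such set are within $\ell$-distance $r$ of each other, so they all lay in the cell of any one of them. That vertex was not flagged, so there are at most $\bar\theta r^d$ of them. Now sum over the sets and over $h$.

(d) Since $R/2\le\sigma\le R$, we have $\langle g_y,g_{y'}\rangle\lesssim R^{-d}$, with a further factor $e^{-c\lambda^2}$ if $|F(y)-F(y')|>2\lambda R$. Split $\sum_yK(x,y)g_y$ into its flagged and unflagged parts. By (b), the flagged part has squared norm
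$$\lesssim R^{-d}s^{2d}=R^d/A^{4d}\le R^d/L.$$

Unflagged controlled vertices have $\theta\le2L^{-1/2}$. By (3.3),
$$K(x,y)K(x,y')\le K(x,y)^{1/2}K(y,y')^{1/4}.$$
Sum over $y'$ using (a) and (c), and then over $y$ using (a). The unflagged part has squared norm
$$\lesssim R^{-d}r^{2d}L^{-1/2}=\frac{R^d}{A^{2d}\sqrt L}\le\frac{R^d}L.$$
∎

Fix a class $V_k$. For $z\in\mathbb R^d$, define
$$\rho(z)=\sum_{x\in V_k\setminus W}\mu_x\gamma_\sigma(z-F(x)),\qquad U(z)=\sum_{x\in V_k\setminus W}\kappa(x)\gamma_\sigma(z-F(x)),\qquad\tilde\rho=\rho*\gamma_\sigma.$$
Since $X$ has unit diagonal, each $F(x)$ gains variance exactly as fast as $\sigma^2$ decreases. By the heat equation, within a step $\rho(z)$ is a martingale plus the drift $-U(z)\,d\tau$.

**Lemma 3.5.** *For some $B$ with $1\le B\lesssim1$, the martingale part of $\rho(z)$ accumulates variance at rate at most*
$$B\big(1/L+U(z)+\tilde\rho(z)^2/L^2\big).$$

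*Proof.* The rate is the sum over the coordinates $i$ of $\frac34R^2\,\xi^\top X\xi$. Here $\xi_x=\mu_x\,\partial_i\gamma_\sigma(z-F(x))$ for $x\in V_k\setminus W$, and $\xi_x=0$ otherwise. The seminorm $\sqrt{\xi^\top X\xi}$ is at most $\|\xi\|_1$. We split $\xi$ into a constant number of parts and bound each separately.

*Controlled vertices.* At the start of the step, $\xi_x=\langle g_x,f\rangle$, where $f=\partial_i\gamma_{\sigma/\sqrt2}(z-\cdot)$ lies in the $k$-th copy of $L_2$. We have $\|f\|^2=O(R^{-d-2})$. By Lemmas 3.1(b) and 3.4(d), these values contribute $\lesssim1/L$.

Since the start of the step, $F(x)$ has moved by at most $R/L$, and $\sigma$ and $\mu_x$ have changed by factors $1\pm O(L^{-4})$. So $\xi_x$ has changed by
$$O\big(\mu_x\gamma_{\sqrt2\sigma}(z-F(x))/(LR)\big).$$
These changes contribute $O(\tilde\rho(z)^2/L^2)$.

*Uncontrolled vertices with $|z-F(x)|>\lambda R$.* Their entries $\xi_x$ obey the same bound as the changes above, so they also contribute $O(\tilde\rho(z)^2/L^2)$.

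*Other uncontrolled vertices.* Here $|\xi_y|\lesssim\gamma_\sigma(z-F(y))/R\lesssim R^{-d-1}$. Each such vertex is of one of three kinds: sparse, irregular, or unflagged regular with $a(y,s)>L^{1/4}$. By Lemma 3.1(c) and symmetry, the vertices of one kind contribute
$$\lesssim\sum_y\gamma_\sigma(z-F(y))\,R^{-d}\sum_{y':\ \kappa(y')\le\kappa(y)}K(y,y').$$
Both sums range over that kind, and $|F(y)-F(y')|\le2\lambda R$ throughout. We claim that the inner sum is $\lesssim\kappa(y)R^d$.

- If $y$ is sparse, the sum is $O(r^d/L)$ by Lemma 3.4(a), and $\kappa(y)\ge1/L$.
- If $y$ is irregular, the sum is $O(r^d)$, and $\kappa(y)\ge1$.
- For the third kind, $\theta(y')\le\theta(y)\le2a(y,s)L^{-3/4}$. By Lemma 3.4(c) and $A^d\ge L^{1/4}$, the sum is $\lesssim a(y,s)R^d/L=\kappa(y)R^d$.

So these vertices contribute $\lesssim U(z)$. ∎

*Proof of Theorem 3.2.* Let $q=10\lambda$ and $I=\int\rho(z)^q\,dz$. By Itô's formula and Lemma 3.5, the drift of $\rho^q$ is at most
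$$-q\rho^{q-1}U+q^2B\rho^{q-2}\big(U+1/L+\tilde\rho^2/L^2\big).$$
We bound its terms as follows.

- The two terms containing $U$ have a nonpositive sum if $\rho\ge qB$. Otherwise their sum is at most $(qB)^qU$.
- Comparing $\rho^2$ with $q^2B$ gives $q^2B\rho^{q-2}\le\rho^q+(qB)^q\rho$.
- The inequalities of Hölder and Young give $\int\rho^{q-2}\tilde\rho^2\le I$.

Thus the drift of $I$ is at most
$$\frac{2I}L+(qB)^q\sum_{x\in V_k\setminus W_0}\Big(\kappa_j(x)+\frac{\mu_x}L\Big).$$

Losing vertices only decreases $I$. The flattening in a round $t\le J$ moves each vertex by at most $3m2^{-b}R_t\le\varepsilon\sigma$, where $\varepsilon=L^{-2}$. For $|y|\le\varepsilon\sigma$ we have
$$\gamma_\sigma(z-y)\le(1+C\varepsilon)\,\gamma_{\sigma\sqrt{1+\varepsilon}}(z).$$
So the new $\rho$ is at most $1+C\varepsilon$ times a convolution of the old one with a Gaussian. By Young's inequality, $I$ grows by a factor of at most $1+1/L$. In rounds $t>J$ nothing moves, because $F=0$.

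When diffusion begins, $\rho\lesssim1$ and $\int\rho\lesssim|V_k|$. There are $O(L)$ levels, and $\sum_j\kappa_j(x)\lesssim1$ for $x\notin W_0$. By Gronwall's inequality, at the end
$$\mathbb E\,I\le B_1^q|V_k|\qquad\text{for some }B_1\lesssim1.$$

At the end $\sigma=A^2/2$. Suppose that a cube of side $A^2$ holds $M>\beta A^{2d}$ vertices of $V_k\setminus W$. Then $\rho\ge cM/A^{2d}$ on this cube, so it contributes at least $c^q\beta^{q-1}M$ to $I$. Choose $\beta=2B_1/c$. The last step of the algorithm then loses at most $\beta2^{-q}|V_k|\le L^{-9}|V_k|$ vertices of $V_k$ in expectation, counting only runs that do not fail.

Weights within a class differ by at most a factor of two. Together with Lemma 3.2 and the bound on strays, this gives $\mathbb E\,\nu(W)=O(L^{-9})\,\nu(V)$.

By Markov's inequality and Corollary 3.2, with probability at least $1/2$ the process does not fail, $\nu(W)\le L^{-7}\nu(V)$, and the cost is $\lesssim A\sqrt L\,Z$. In that event, condition 1 of Definition 2.1 holds by (3.2), and condition 3 holds by construction. ∎

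## 4 Approximation Algorithm for d-Dimensional Arrangement

We now put the two parts together.

**Theorem 4.1.** *For every constant $d\ge2$, there is a randomized polynomial time algorithm that, given an $n$-vertex graph with nonnegative edge weights, finds with high probability an injective map into $\mathbb Z^d$ of cost at most*
$$(\log n)^{\frac12+\frac1{4d}}(\log\log n)^{O(1)}\cdot OPT.$$
*The hidden constants depend only on $d$.*

*Proof.* Solve the relaxation of Section 2 and run the algorithm of Theorem 3.2. With probability at least $1/2$ we get a loose layout of load $\lesssim1$ and cost $\lesssim A\sqrt L\,Z$. Since $A\le\sqrt L$, Theorem 2.1 turns it into an arrangement of expected cost
$$\lesssim A\sqrt L\,Z\le2L^{\frac12+\frac1{4d}}\,OPT.$$
By Markov's inequality, one run meets the stated bound with constant probability. The conditions of Definition 2.1 are easy to check, so we repeat $O(\log n)$ times and return the cheapest arrangement found. ∎

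**Remark 4.1.** *The proof compares the output with $Z$, so the same bound holds for the integrality gap of the relaxation. The algorithm uses the freedom to leave lattice points empty. We make no claim for the variant in which the image must lie in a prescribed cube, such as one with exactly $n$ points.*

## References

[1] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, and M. Singh. *Sticky Brownian rounding and its applications to constraint satisfaction problems.* arXiv:1812.07769, 2018.

[2] S. Arora, S. Rao, and U. Vazirani. *Expander flows, geometric embeddings and graph partitioning.* Journal of the ACM, 56(2), 2009.

[3] N. Bansal. *Constructive algorithms for discrepancy minimization.* In Proceedings of FOCS, pp. 3–10, 2010.

[4] N. Bansal, D. Dadush, and S. Garg. *An algorithm for Komlós conjecture matching Banaszczyk's bound.* arXiv:1605.02882, 2016.

[5] A. Chang, A. Naor, and K. Ren. *Random zero sets with local growth guarantees.* arXiv:2410.21931. Extended abstract in Proceedings of STOC, 2025.

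[6] M. Charikar, M. Hajiaghayi, H. Karloff, and S. Rao. *$\ell_2^2$ spreading metrics for vertex ordering problems.* In Proceedings of SODA, pp. 1018–1027, 2006.

[7] M. Charikar, K. Makarychev, and Y. Makarychev. *A divide and conquer algorithm for d-dimensional arrangement.* In Proceedings of SODA, pp. 541–546, 2007.

[8] D. Dadush, S. Garg, S. Lovett, and A. Nikolov. *Towards a constructive version of Banaszczyk's vector balancing theorem.* arXiv:1612.04304, 2016.

[9] G. Even, J. Naor, S. Rao, and B. Schieber. *Divide-and-conquer approximation algorithms via spreading metrics.* Journal of the ACM, 47(4), pp. 585–616, 2000.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. *A tight bound on approximating arbitrary metrics by tree metrics.* Journal of Computer and System Sciences, 69(3), pp. 485–497, 2004.

[11] U. Feige and J. Lee. *An improved approximation ratio for the minimum linear arrangement problem.* Information Processing Letters, 101(1), pp. 26–29, 2007.

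[12] A. Gupta and A. Sidiropoulos. *Minimum d-dimensional arrangement with fixed points.* arXiv:1307.6627, 2013.

[13] M. D. Hansen. *Approximation algorithms for geometric embeddings in the plane with applications to parallel processing problems.* In Proceedings of FOCS, pp. 604–610, 1989.

[14] A. Janfaza and M. Qaempanah. *Approximating static and offline dynamic minimum linear arrangement.* arXiv:2612.36378, 2026.

[15] M. Mendel and A. Naor. *Ramsey partitions and proximity data structures.* arXiv:cs/0511084, 2005.

[16] A. Nikolov. *The Komlós conjecture holds for vector colorings.* arXiv:1301.4039, 2013.

[17] D. Rotter and J. Vygen. *d-dimensional arrangement revisited.* Information Processing Letters, 113, 2013.
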